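\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Gg}{{\mathcal G}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Ll}{{\mathcal L}}
\newcommand{\Mm}{{\mathcal M}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\op}{{\mathrm{op}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The exact range of regularization]{Estimating conditional expectation:\\ the exact range of regularization}
\author{Claude}
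\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e estimates a conditional expectation by regularizing a stochastic ill-posed equation in a reproducing kernel Hilbert space, and proves consistency in probability when $\gamma_m\to0$ and $m\gamma_m^2/\log m\to\infty$. We determine all admissible sequences $\gamma_m$. For every H\"older continuous kernel of infinite rank and $1\le p\le2$, the estimator is consistent for all well-specified distributions with a finite $p$-th moment if and only if $\gamma_m\to0$ and $\inf_m m^{2-2/p}\gamma_m>0$, and it then converges almost surely. In particular, no iterated logarithm is needed for $p=2$. For smooth kernels and regular marginals we also show that $\gamma_m=1/m$ gives mean square error $m^{-1+o(1)}$ in every $C^k$-norm.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We write $\Pp(\Xx)$ for the set of probability measures on a measurable space $\Xx$, and $\mu_\Xx$ for the first marginal of $\mu\in\Pp(\Xx\times\Yy)$. Throughout, $\Xx\subset\R^d$ is compact, $\Yy$ is a measurable space, and $g:\Yy\to\R$ is a known measurable function.

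Let $(x_i,y_i)$, $i\ge1$, be i.i.d. labeled items with unknown distribution $\mu$, and let $S_m$ consist of the first $m$ of them. The task is to recover
\[
r^\mu_g(x)=\E_\mu\big(g(y)\mid x\big)
\]
from $S_m$, assuming that this function belongs to the Reproducing Kernel Hilbert Space $\Hh_K$ of a kernel $K$. Integration of $r_g^\mu$ over lower orthants turns this task into a stochastic ill-posed equation, as proposed by Vapnik and Izmailov \cite{VI2015}. Its regularized solution is
\begin{equation}\label{eq:estimator}
f_{S_m}\coloneqq\operatorname*{arg\,min}_{f\in\Hh_K}\int_Q\Big(\frac1m\sum_{i:\,x_i\le a}\big(f(x_i)-g(y_i)\big)\Big)^2d\nu(a)+\gamma_m\|f\|_{\Hh_K}^2 .
\end{equation}
Here $Q$ is a compact rectangle containing $\Xx$ in its interior, $\nu$ is the uniform probability measure on $Q$, and $\le$ is the coordinatewise order.

L\^e \cite{Le2026} extended Vapnik's theorem \cite[Theorem 7.2]{Vapnik1998} and deduced that $\|f_{S_m}-r_g^\mu\|_{\Hh_K}\to0$ in probability \cite[Theorem 3.3]{Le2026}. That result assumes that $\Xx$ and $K$ are smooth, that $\mu_\Xx$ has full support, and that $\E g^2<\infty$. After elimination of an auxiliary sequence, its condition on $\gamma_m$ reads
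\begin{equation}\label{eq:old}
\gamma_m\to0,\qquad m\gamma_m^2/\log m\to\infty .
\end{equation}
For related estimators, the weakest conditions known to us are $m\gamma_m\to\infty$ for convergence in probability \cite{BLL2024,HJP2020}, and $m\gamma_m/\log\log m\to\infty$ for almost sure convergence when the operator is known \cite{HJP2020}. All these conditions are only claimed to be sufficient.

Our main result, Theorem \ref{thm:main}, gives a necessary and sufficient condition. In the setting of \cite{Le2026}, with $\dim\Hh_K=\infty$, the condition is
\[
\gamma_m\to0,\qquad \inf_m m\gamma_m>0 .
\]
If it holds, then $f_{S_m}\to r_g^\mu$ in $\Hh_K$ almost surely, for every $\mu$. If it fails, then for $g(y)=y$ and some $\mu$ there is not even convergence in probability in the sup norm. The theorem also covers moments of order $p<2$, and it needs neither a manifold, nor a smooth kernel, nor full support. The endpoint $\gamma_m=1/m$ is beyond the reach of estimates of Vapnik's type. They require the noise to be small compared with $\sqrt{\gamma_m}$, whereas at the endpoint the ratio of the two is almost surely unbounded.

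The plan of the paper is the following. Section \ref{sec:vapnik} contains a sharp form of L\^e's generalization of Vapnik's theorem and a convergence theorem at the critical scale (Theorems \ref{thm:sharp}, \ref{thm:critical}). In Section \ref{sec:ce} we prove the consistency criterion, a bound for the sample error, and a criterion for an individual distribution (Theorems \ref{thm:main}, \ref{thm:rate}, \ref{thm:fixed}). Earlier work is discussed in Remarks \ref{rem:vapnik}, \ref{rem:Le}, \ref{rem:other}. Appendix \ref{sec:stab} proves the stability estimate of Lemma \ref{lem:stab}.

\section{Vapnik's theorem at the critical scale}\label{sec:vapnik}

Let $E_1$ be a real Hilbert space, $E_2$ a normed space, and $\Mm\subset E_1$ a nonempty closed convex set. For $\tilde A\in\Ll(E_1,E_2)$, $\tilde F\in E_2$ and $\gamma>0$, the functional
\[
R_\gamma(v,\tilde F,\tilde A)\coloneqq\|\tilde Av-\tilde F\|^2+\gamma\|v\|^2
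\]
is continuous and strongly convex. Hence it has exactly one minimizer $\tilde f$ on $\Mm$.

\begin{theorem}[A sharp form of Vapnik's theorem]\label{thm:sharp}
Let $A\in\Ll(E_1,E_2)$ be injective on $\Mm$, let $f\in\Mm$, $\eps>0$ and $0\le C<2\sqrt\eps$. There is $\delta>0$ such that
\[
\gamma\le\delta,\quad\|\tilde A-A\|_\op\le\delta,\quad\|\tilde F-\tilde Af\|\le C\sqrt\gamma\quad\Longrightarrow\quad\|\tilde f-f\|^2\le\eps .
\]
Consequently, for random $(\tilde A,\tilde F)$ and $\gamma\le\delta$ we have, in outer probability,
\[
\Prob^*\{\|\tilde f-f\|^2>\eps\}\le\Prob^*\{\|\tilde F-\tilde Af\|>C\sqrt\gamma\}+\Prob^*\{\|\tilde A-A\|_\op>\delta\}.
\]
For $C>2\sqrt\eps$ the assertion is false in general.
\end{theorem}

\begin{proof}
Put $u=\tilde f-f$, $z=(\tilde F-\tilde Af)/\sqrt\gamma$, $w=\tilde Au/\sqrt\gamma$ and $\rho=\|w-z\|$. For $0\le t\le1$ we compare $\tilde f$ with $\tilde f-tu\in\Mm$ and obtain
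\begin{equation}\label{eq:segment}
\rho^2+\|\tilde f\|^2\le\big((1-t)\rho+t\|z\|\big)^2+\|\tilde f-tu\|^2 .
\end{equation}
Equality holds at $t=0$, so the derivative of the right-hand side at $0$ is nonnegative. This gives
\begin{equation}\label{eq:derivative}
\|u\|^2+\langle f,u\rangle\le\rho(\|z\|-\rho)\le C^2/4 .
\end{equation}
With $b^2=C^2+\|f\|^2$, the case $t=1$ of \eqref{eq:segment} gives $\|u\|\le2b$ and $\|w\|\le2b$. Hence $\|Au\|\le2b(\sqrt\delta+\delta)$.

If $(u_j)$ is bounded, $f+u_j\in\Mm$ and $Au_j\to0$, then $u_j\rightharpoonup0$. Indeed, each weak cluster point $u'$ satisfies $f+u'\in\Mm$ and $Au'=0$, so $u'=0$. Therefore $|\langle f,u\rangle|\le\eps-C^2/4$ once $\delta$ is small enough, and \eqref{eq:derivative} yields $\|u\|^2\le\eps$.

For the last assertion take $E_1=E_2=\Mm=\ell^2$, $\tilde Ae_j=Ae_j=e_j/j$ and $f=0$. For $\gamma=j^{-2}$ and $\tilde F=Ce_j/j$ we have $\tilde f=Ce_j/2$.
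\end{proof}

Now let $E_1,E_2$ be separable Hilbert spaces. The minimizer of $R_\gamma(\cdot,F,A)$ on $E_1$ is $G_\gamma(A)F$, where
\[
G_\gamma(A)\coloneqq(A^*A+\gamma)^{-1}A^*,\qquad G_\gamma(A)^*G_\gamma(A)=AA^*(AA^*+\gamma)^{-2}.
\]
By the spectral theorem, $\|G_\gamma(A)\|_\op\le1/(2\sqrt\gamma)$, and $\|G_\gamma(A)F\|$ is nonincreasing in $\gamma$. For a fixed operator $A$ we put
\[
W_\gamma\coloneqq(A^*A+\gamma)^{-1/2},\qquad\text{so that}\quad\|AW_\gamma\|_\op\le1,\quad\|W_\gamma\|_\op\le\gamma^{-1/2}.
\]

\begin{theorem}[The critical scale]\label{thm:critical}
Let $Z_1,Z_2,\dots$ be i.i.d. centered random vectors in $E_2$ with $\sigma^2=\E\|Z_1\|^2<\infty$, and let $\eta_m=\frac1m\sum_{i\le m}Z_i$. Let $A\in\Ll(E_1,E_2)$, and let $A_m$ be random bounded operators, which may depend on the $Z_i$. Fix $c>0$ and set $t_n=c2^{-n}$, $I_n=\{2^{n-1}+1,\dots,2^n\}$,
\[
\Delta_n\coloneqq\max_{m\in I_n}\|(A_m-A)W_{t_n}\|_\op,\qquad N_m\coloneqq\sup_{\gamma\ge c/m}\|G_\gamma(A_m)\eta_m\| .
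\]

1) If $\Delta_n\to0$ in probability, then $N_m\to0$ in probability.

2) If $\sum_n(\E\Delta_n^2)^{1/2}<\infty$, then $N_m\to0$ almost surely.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
We first control the effect of replacing $A_m$ by $A$.

\begin{lemma}\label{lem:perturb}
For all $\tilde A\in\Ll(E_1,E_2)$ and $\gamma>0$,
\[
\|G_\gamma(\tilde A)-G_\gamma(A)\|_\op\le3\gamma^{-1/2}\|(\tilde A-A)W_\gamma\|_\op .
\]
\end{lemma}

\begin{proof}
Write $G=G_\gamma(A)$, $\tilde G=G_\gamma(\tilde A)$, $\tilde W=(\tilde A^*\tilde A+\gamma)^{-1/2}$, $D=\tilde A-A$ and $\Delta=\|DW_\gamma\|_\op$. Since $\|\tilde G-G\|_\op\le\gamma^{-1/2}$, we may assume $\Delta\le1/2$. For $u\in E_1$,
\[
\|Du\|\le\Delta(\|Au\|^2+\gamma\|u\|^2)^{1/2}\le\Delta(\|\tilde Au\|^2+\gamma\|u\|^2)^{1/2}+\tfrac12\|Du\|,
\]
so $\|D\tilde W\|_\op\le2\Delta$. From $\tilde A^*\tilde A=A^*A+D^*A+\tilde A^*D$ we get
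\begin{equation}\label{eq:wedin}
\tilde G-G=\tilde W^2D^*(1-AG)-\tilde GDG .
\end{equation}
As $\|1-AG\|_\op\le1$, the first term has norm at most $2\Delta/\sqrt\gamma$. As $DG=(DW_\gamma)(AW_\gamma)^*$, the second has norm at most $\Delta/(2\sqrt\gamma)$.
\end{proof}

{\it Continuation of the proof.}
For i.i.d. centered vectors $X_i$ in a separable Hilbert space, Doob's $L^2$-inequality gives
\begin{equation}\label{eq:doob}
\E\max_{m\in I_n}\Big\|\frac1m\sum_{i\le m}X_i\Big\|^2\le16\cdot2^{-n}\,\E\|X_1\|^2=\frac{16t_n}{c}\,\E\|X_1\|^2 .
\end{equation}
Put $U_n=\max_{m\in I_n}\|G_{t_n}(A)\eta_m\|$ and $T_n=t_n^{-1/2}\max_{m\in I_n}\|\eta_m\|$. For $m\in I_n$ we have $c/m\ge t_n$. Monotonicity in $\gamma$ and Lemma \ref{lem:perturb} therefore imply
\begin{equation}\label{eq:block}
\max_{m\in I_n}N_m\le U_n+3\Delta_nT_n .
\end{equation}
Each point $s>0$ of the spectrum of $AA^*$ contributes appreciably to only a few dyadic blocks:
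\[
\sum_n\frac{t_ns}{(s+t_n)^2}\le\sum_n\min\Big\{\frac{t_n}s,\frac s{t_n}\Big\}\le4 .
\]
The left-hand side vanishes at $s=0$. By \eqref{eq:doob} and the spectral theorem,
\begin{equation}\label{eq:square}
\sum_n\E U_n^2\le\frac{16}c\,\E\sum_nt_n\|G_{t_n}(A)Z_1\|^2\le\frac{64\sigma^2}c .
\end{equation}
Thus $U_n\to0$ almost surely. Also $\E T_n^2\le16\sigma^2/c$ by \eqref{eq:doob}. In case 1) it follows that $\Delta_nT_n\to0$ in probability. In case 2) the Cauchy--Schwarz inequality gives $\sum_n\E(\Delta_nT_n)<\infty$, so $\Delta_nT_n\to0$ almost surely. Both assertions now follow from \eqref{eq:block}.
\end{proof}

\begin{remark}\label{rem:vapnik}
(1) In \cite[Theorem 2.1]{Le2026} the conclusion of Theorem \ref{thm:sharp} is obtained when $\|\tilde F-Af\|\le C_1\sqrt\gamma$ and $\|\tilde A-A\|_\op\le C_2\sqrt\gamma$, with $(C_1+C_2\|f\|)^2<\eps$. Theorem \ref{thm:sharp} replaces this $\eps$ by the optimal $4\eps$, and it does not tie the operator error to $\gamma$. The weak compactness step is that of \cite[Lemma 2.2]{Le2026}.

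(2) For $A_m=A$, Harrach, Jahn and Potthast \cite[Lemma 1]{HJP2020} use dominated convergence to show that averaged noise behaves better in probability than worst-case noise. For almost sure convergence they multiply the noise level by $\sqrt{\log\log m}$ \cite[Section 3.3]{HJP2020}. The dyadic square function in \eqref{eq:square}, a familiar device in ergodic theory, removes this factor for the Tikhonov method. Identity \eqref{eq:wedin} is a regularized form of Wedin's identity for pseudo-inverses \cite{Wedin1973}.
\end{remark}

\section{Estimating conditional expectation with optimal conditions}\label{sec:ce}

Let $K$ be a Mercer kernel on $\Xx$, that is, a continuous symmetric positive semidefinite kernel. Write $K_x=K(x,\cdot)$, and let $\phi_x\in L^2(Q,\nu)$ be the indicator function of $\{a\in Q:x\le a\}$. Then $\|\phi_x\|\le1$, and $\phi_x$ depends continuously on $x$. For $\lambda\in\Pp(\Xx)$ define
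\[
A_\lambda:\Hh_K\to L^2(Q,\nu),\qquad A_\lambda u\coloneqq\int_\Xx u(x)\phi_x\,d\lambda(x).
\]
Thus $A_\lambda$ is the $\lambda$-mean of the rank one operators $\phi_x\otimes K_x$ in the Hilbert space of Hilbert--Schmidt operators.

Denote by $\B(x,h)$ the closed Euclidean ball, and fix $h_0\in(0,1]$ such that $\B(x,2h_0)\subset\operatorname{int}Q$ for all $x\in\Xx$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem:local}
Let $x\in\Xx$, $0<h\le h_0$ and $\lambda\in\Pp(\Xx)$.

(1) There is $\psi\in L^2(Q,\nu)$ with $\|\psi\|\le Ch^{-d/2}$, where $C=C(Q)$, and
\[
1_{\B(x,h)}(x')\le\langle\psi,\phi_{x'}\rangle\le1_{\B(x,2h)}(x')\qquad\text{for all }x'\in\Xx .
\]

(2) If $\lambda(\B(x,h))>0$, then for all $u\in\Hh_K$
\begin{equation}\label{eq:local}
|u(x)|\le\frac{Ch^{-d/2}}{\lambda(\B(x,h))}\|A_\lambda u\|+\sup_{x'\in\Xx\cap\B(x,2h)}|u(x')-u(x)| .
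\end{equation}

(3) The kernel of $A_\lambda$ consists of the functions vanishing on $\supp\lambda$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ with $1_{\B(0,1)}\le\chi\le1_{\B(0,2)}$, and put $\chi_h=\chi((\cdot-x)/h)$ and $\psi=(-1)^d\operatorname{vol}(Q)\,\partial_1\cdots\partial_d\chi_h$. Integration in each variable gives $\langle\psi,\phi_{x'}\rangle=\chi_h(x')$, and the bound for $\|\psi\|$ follows by scaling. This proves (1). Dividing the identity $\langle A_\lambda u,\psi\rangle=\int u\chi_h\,d\lambda$ by $\int\chi_h\,d\lambda\ge\lambda(\B(x,h))$ gives (2). If $A_\lambda u=0$ and $x\in\supp\lambda$, then letting $h\to0$ in \eqref{eq:local} shows that $u(x)=0$. The converse inclusion in (3) is clear.
\end{proof}

Let $\Pp_K^p$ be the set of all $\mu\in\Pp(\Xx\times\Yy)$ for which $\E|g|^p<\infty$ and the conditional expectation has a version in $\Hh_K$. Given such a $\mu$, we write $A=A_{\mu_\Xx}$. By Lemma \ref{lem:local}(3) these versions form a coset of $\ker A$. We denote by $r^\mu_g$ the one lying in $(\ker A)^\perp$. It is the only version in $\Hh_K$ if $\supp\mu_\Xx=\Xx$.

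Let $A_{S_m}$ be the operator associated with the empirical measure of $x_1,\dots,x_m$, and put
\[
\xi_i\coloneqq g(y_i)-r_g^\mu(x_i),\qquad Z_i\coloneqq\xi_i\phi_{x_i},\qquad\eta_m\coloneqq\frac1m\sum_{i\le m}Z_i .
\]
The $Z_i$ are i.i.d. and centered, and $\E\|Z_1\|^p<\infty$. The estimator \eqref{eq:estimator} is
\begin{equation}\label{eq:decomp}
f_{S_m}=G_{\gamma_m}(A_{S_m})B^g_{S_m},\qquad B^g_{S_m}\coloneqq\frac1m\sum_{i\le m}g(y_i)\phi_{x_i}=A_{S_m}r_g^\mu+\eta_m .
\end{equation}

\begin{theorem}[Consistency criterion]\label{thm:main}
Let $K$ be a Mercer kernel on a compact set $\Xx\subset\R^d$, let $1\le p\le2$, and let $(\gamma_m)$ be a sequence of positive numbers. Consider the condition
\begin{equation}\label{eq:criterion}
\lim_{m\to\infty}\gamma_m=0,\qquad\inf_m m^{2-2/p}\gamma_m>0 .
\end{equation}

1) If \eqref{eq:criterion} holds, then $\|f_{S_m}-r_g^\mu\|_{\Hh_K}\to0$ in probability for every $\mu\in\Pp^p_K$. The convergence is almost sure if $p<2$ or if $K$ is H\"older continuous.

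2) Let $\dim\Hh_K=\infty$, $\Yy=\R$ and $g(y)=y$. If \eqref{eq:criterion} fails, then there is $\mu\in\Pp_K^p$ with $\supp\mu_\Xx=\Xx$ and $\E|g|^p\le1$ for which $\|f_{S_m}-r_g^\mu\|_\infty$ does not tend to $0$ in probability.
\end{theorem}

\begin{proof}
Steps 1 and 2 prove the first assertion, and Steps 3 and 4 the second.

\underline{Step 1.} {\it The noiseless term, and the case $p<2$.}
Let $\Mm=(\ker A)^\perp$. Almost surely all $x_i$ lie in $\supp\mu_\Xx$, and then $\ker A\subset\ker A_{S_m}$. Hence $G_\gamma(A_{S_m})F$ lies in $\Mm$ for every $F$, and it is the minimizer of $R_\gamma(\cdot,F,A_{S_m})$ on $\Mm$. By the strong law of large numbers for Hilbert--Schmidt operators, $\|A_{S_m}-A\|_\op\to0$ almost surely. Theorem \ref{thm:sharp} with $\tilde F=A_{S_m}r_g^\mu$ now shows that, whenever $\gamma_m\to0$,
\begin{equation}\label{eq:bias}
\|G_{\gamma_m}(A_{S_m})A_{S_m}r_g^\mu-r_g^\mu\|_{\Hh_K}\to0\qquad\text{almost surely}.
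\end{equation}

Let $p<2$. The Marcinkiewicz--Zygmund law holds in spaces of type $p$, and in particular in Hilbert spaces \cite{deAcosta1981}: the means $\eta_m$ of i.i.d. centered vectors with finite $p$-th moment satisfy $m^{1-1/p}\|\eta_m\|\to0$ almost surely. By \eqref{eq:criterion}, $\|\eta_m\|/\sqrt{\gamma_m}\to0$ almost surely. Theorem \ref{thm:sharp} with $\tilde F=B^g_{S_m}$ gives the assertion.

\underline{Step 2.} {\it The case $p=2$.}
By \eqref{eq:decomp} and \eqref{eq:bias}, it suffices to verify the hypotheses of Theorem \ref{thm:critical} for $A_m=A_{S_m}$ and $c=\inf_m m\gamma_m$. The operator $(A_{S_m}-A)W_t$ is the centered mean of the i.i.d. Hilbert--Schmidt operators $\phi_{x_i}\otimes W_tK_{x_i}$. So \eqref{eq:doob} gives
\begin{equation}\label{eq:Delta}
\E\Delta_n^2\le\frac{16}c\,\tau(t_n),\qquad\tau(t)\coloneqq\int_\Xx t\|W_tK_x\|^2\,d\mu_\Xx(x).
\end{equation}
Let $\omega(h)=\sup\{\|K_x-K_{x'}\|_{\Hh_K}:|x-x'|\le h\}$. We have $\|W_tK_x\|=\sup_{\|v\|\le1}|(W_tv)(x)|$. Applying \eqref{eq:local} to $u=W_tv$, we find for $x\in\supp\mu_\Xx$
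\begin{equation}\label{eq:leverage}
\sqrt t\,\|W_tK_x\|\le\frac{C\sqrt t\,h^{-d/2}}{\mu_\Xx(\B(x,h))}+\omega(2h).
\end{equation}
As in \cite[Chapter 5]{Gyorfi2002}, partition $\Xx$ into at most $Ch^{-d}$ Borel sets of diameter at most $h$. The $\mu_\Xx$-integral of $1/\mu_\Xx(\B(x,h))$ over each of them is at most $1$. The left-hand side of \eqref{eq:leverage} is also bounded by $\max_x\|K_x\|$. Therefore
\[
\tau(t)\le C\big(\sqrt t\,h^{-3d/2}+\omega(2h)\big).
\]
For small $t$ we take $h=t^{1/(6d)}$ and obtain
\[
\tau(t)\le C\big(t^{1/4}+\omega(2t^{1/(6d)})\big).
\]
As $K$ is uniformly continuous, $\tau(t)\to0$ for $t\to0$, so $\Delta_n\to0$ in probability. If $K$ is H\"older continuous with exponent $\alpha$, then $\omega(h)\le Ch^{\alpha/2}$. In this case the bound \eqref{eq:Delta} decays geometrically in $n$, and the second part of Theorem \ref{thm:critical} applies.

\underline{Step 3.} {\it Necessity of $\gamma_m\to0$.}
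Suppose that $1/\gamma_m\to s\in[0,\infty)$ along a subsequence. Take any $\mu_\Xx$ of full support, and let $y=r(x)$, where $r\in\Hh_K$ and $0<\|r\|_\infty\le1$. Along the subsequence, almost surely,
\[
f_{S_m}-r=-(1+\gamma_m^{-1}A_{S_m}^*A_{S_m})^{-1}r\longrightarrow-(1+sA^*A)^{-1}r\ne0
\]
in $\Hh_K$, and hence uniformly on $\Xx$.

\underline{Step 4.} {\it Necessity of the lower bound.}
Suppose that $\liminf_m m^{2-2/p}\gamma_m=0$. Call a probability measure on $\Xx\times\R$ \emph{elementary} if it has finite support and is invariant under $(x,y)\mapsto(x,-y)$.

\begin{lemma}\label{lem:hump}
Let $\pi$ be elementary, $0<w<1$ and $R\ge1$. There are arbitrarily large $m$ for which some elementary $\pi'\ge(1-w)\pi$ satisfies
\[
\int|y|^p\,d\pi'\le\int|y|^p\,d\pi+w,\qquad(\pi')^m\{\|f_{S_m}\|_\infty\ge R\}\ge\frac16 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\supp\pi_\Xx$. Since $\dim\Hh_K=\infty$, some $K_{x_*}$ lies outside the span of $\{K_x:x\in\Lambda\}$. Hence there is $v\in\Hh_K$ with $v|_\Lambda=0$ and $v(x_*)=1$. By Lemma \ref{lem:local}(1) there is also $\psi$ with $\langle\psi,\phi_x\rangle=0$ for $x\in\Lambda$ and $\langle\psi,\phi_{x_*}\rangle=1$. None of these objects depends on $m$. Put
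\[
\theta=\frac w{4R}\,m^{1/p-1},\qquad b=(wm)^{1/p}.
\]
Then $\theta\le w$ and $m\theta\to\infty$. We let $m\to\infty$ along a subsequence on which $\sqrt{\gamma_m}/\theta\to0$, and define
\[
\pi'=(1-\theta)\pi+\Big(\theta-\frac1m\Big)\delta_{(x_*,0)}+\frac1{2m}\big(\delta_{(x_*,b)}+\delta_{(x_*,-b)}\big).
\]
For large $m$ this measure is elementary. It satisfies the moment bound because $b^p/m=w$.

Let $q$ be the proportion of indices $i\le m$ with $x_i=x_*$. Let $\Cc_m$ be the event that $\theta/2\le q\le2\theta$ and exactly one of these indices has $y_i\ne0$. By Chebyshev's inequality $q/\theta\to1$ in probability. Since $(1-1/m)^{m-1}\to1/e$, we get $(\pi')^m(\Cc_m)\to1/e$.

On $\Cc_m$ consider $u=G_{\gamma_m}(A_{S_m})\phi_{x_*}$, which minimizes $R_{\gamma_m}(\cdot,\phi_{x_*},A_{S_m})$. Since $A_{S_m}(v/q)=\phi_{x_*}$, comparison with $v/q$ gives
\[
|qu(x_*)-1|=|\langle A_{S_m}u-\phi_{x_*},\psi\rangle|\le\|\psi\|\,\|v\|_{\Hh_K}\frac{\sqrt{\gamma_m}}q\le\frac12
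\]
for large $m$ in the subsequence. Thus $u(x_*)\ge1/(2q)\ge1/(4\theta)$.

Reversing the sign of the nonzero label at $x_*$ is a measure preserving involution of $\Cc_m$, and it leaves $A_{S_m}$ unchanged. By \eqref{eq:decomp} it changes $f_{S_m}(x_*)$ by an amount of absolute value
\[
\frac{2b}m\,u(x_*)\ge\frac b{2m\theta}=2Rw^{1/p-1}\ge2R .
\]
So $|f_{S_m}(x_*)|\ge R$ on at least half of $\Cc_m$. It remains to note that $1/(2e)>1/6$.
\end{proof}

{\it Completion of Step 4.}
We use a gliding hump construction. Let $(z_k)_{k\ge0}$ be dense in $\Xx$, and put $\pi_0=\delta_{(z_0,0)}$ and $m_0=1$. Given $\pi_{k-1}$ and $m_{k-1}$, set $w_k=2^{-k}/(24m_{k-1})$. Apply Lemma \ref{lem:hump} to $(1-w_k)\pi_{k-1}+w_k\delta_{(z_k,0)}$ with $w=w_k$ and $R=k$. We obtain $m_k>m_{k-1}$ and an elementary $\pi_k\ge(1-2w_k)\pi_{k-1}$, with an atom at $(z_k,0)$, such that
\[
\int|y|^p\,d\pi_k\le w_1+\dots+w_k\le1,\qquad\pi_k^{m_k}\{\|f_{S_{m_k}}\|_\infty\ge k\}\ge\frac16 .
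\]
In the metric $d_{TV}(\pi,\pi')=\sup_B|\pi(B)-\pi'(B)|$ the measures $\pi_k$ converge to a probability measure $\mu$, and
\[
d_{TV}(\mu^{m_k},\pi_k^{m_k})\le m_k\,d_{TV}(\mu,\pi_k)\le m_k\sum_{j>k}2w_j\le\frac1{12}.
\]
Since $\mu\ge\prod_{j>k}(1-2w_j)\,\pi_k$, every $z_k$ is an atom of $\mu_\Xx$, so $\supp\mu_\Xx=\Xx$. By Fatou's lemma $\int|y|^p\,d\mu\le1$. By symmetry $r^\mu_g=0$, so $\mu\in\Pp_K^p$. Finally,
\[
\mu^{m_k}\{\|f_{S_{m_k}}-r_g^\mu\|_\infty\ge k\}\ge\frac1{12}\qquad\text{for all }k\ge1 .
\]
This proves the second assertion.
\end{proof}

\begin{remark}[Comparison with L\^e \cite{Le2026}]\label{rem:Le}
(1) For $\gamma_m=m^{-a}$, condition \eqref{eq:old} means $0<a<1/2$, while \eqref{eq:criterion} with $p=2$ means $0<a\le1$. For $p=2$, the measures built in Steps 3 and 4 satisfy all the assumptions on $\mu$ in \cite[Theorem 3.3]{Le2026}. So no further sequence can be admitted in that theorem, whichever kernel of infinite rank is used. For $p=1$ no sequence satisfies \eqref{eq:criterion}.

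(2) Steps 1 and 2 are uniform over $\gamma\in[\gamma_m,\gamma_m']$ if both endpoints satisfy \eqref{eq:criterion}. The first assertion therefore holds for any data-dependent choice of the parameter in such an interval.

(3) The first assertion also holds when $g$ takes values in a separable Hilbert space $\Gg$ and $\Hh_K$ is replaced by $\Hh_K\otimes\Gg$. The operators $A$, $A_{S_m}$, $W_t$ are then tensored with the identity of $\Gg$. This changes neither $\|A_{S_m}-A\|_\op$ nor $\Delta_n$, so Steps 1 and 2 apply with $Z_i=\phi_{x_i}\otimes\xi_i$. Taking for $g$ the feature map of a kernel on $\Yy$ gives the application to conditional mean embeddings that was deferred in \cite{Le2026}.
\end{remark}

We turn to sample errors. For the rest of the paper we assume, as in \cite{Le2026}, that $\Xx$ is a compact smooth submanifold of $\R^d$, possibly with boundary, and that $K$ is smooth. For $\lambda\in\Pp(\Xx)$ put
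\[
\ell_\lambda(h)\coloneqq\inf_{x\in\Xx}\lambda(\B(x,h)).
\]

\begin{lemma}\label{lem:stab}
For all integers $k\ge0$ and $N\ge1$ there is $C=C(k,N,K,\Xx,Q)$ such that
\[
\|u\|_{C^k}\le C\Big(\frac{h^{-1-d/2}}{\ell_\lambda(h)}\|A_\lambda u\|+h^N\|u\|_{\Hh_K}\Big)
\]
for all $u\in\Hh_K$, $0<h\le h_0$ and $\lambda\in\Pp(\Xx)$ with $\ell_\lambda(h)>0$.
\end{lemma}

The proof is given in Appendix \ref{sec:stab}. Since $C$ does not depend on $\lambda$, the lemma can be applied to empirical measures.

For a family $\Pp_0\subset\Pp^2_K$ we consider the following conditions. The first two are those of \cite[Theorem 3.10]{Le2026}.
\begin{itemize}
\item[(U1)] $\|r_g^\mu\|_{\Hh_K}\le C_0$ and $\E g^2\le M$ for all $\mu\in\Pp_0$.
\item[(U2)] All measures in the weak closure of $\{\mu_\Xx:\mu\in\Pp_0\}$ have full support.
\item[(U3)] There are $c_0,D>0$ with $\ell_{\mu_\Xx}(h)\ge c_0h^D$ for all $h\le h_0$ and $\mu\in\Pp_0$.
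\end{itemize}
For example, (U3) holds if the marginals have densities with respect to the Riemannian volume that are uniformly bounded away from zero.

\begin{theorem}[Sample error]\label{thm:rate}
Assume (U1), and let $k\ge0$, $N\ge1$. For $\mu\in\Pp_0$, $m\ge2$, $\gamma_m>0$ and $0<h\le h_0/2$ with $\ell\coloneqq\ell_{\mu_\Xx}(h)>0$,
\begin{equation}\label{eq:sample}
\E\|f_{S_m}-r_g^\mu\|_{C^k}^2\le C\Big(\frac Mm+C_0^2\gamma_m\Big)\Big(\frac{h^{-d-2}}{\ell^2}+\frac{h^{2N}+h^{-d}e^{-m\ell/16}}{\gamma_m}\Big),
\end{equation}
where $C=C(k,N,K,\Xx,Q)$. In particular:

1) If (U2) holds, $\gamma_m\to0$ and $\inf_m m\gamma_m>0$, then
\[
\sup_{\mu\in\Pp_0}\E\|f_{S_m}-r_g^\mu\|_{C^k}^2\to0 .
\]

2) If (U3) holds and $\gamma_m=m^{-a}$ with $a>0$, then for every $\delta>0$
\[
\sup_{\mu\in\Pp_0}\E\|f_{S_m}-r_g^\mu\|_{C^k}^2=O\big(m^{-\min\{a,1\}+\delta}\big).
\]
\end{theorem}

\begin{proof}
Put $u=f_{S_m}-r^\mu_g$. By \eqref{eq:decomp}, $(A_{S_m}^*A_{S_m}+\gamma_m)u=A_{S_m}^*\eta_m-\gamma_mr^\mu_g$. Pairing with $u$ and using the Cauchy--Schwarz inequality, we get
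\begin{equation}\label{eq:energy}
\|A_{S_m}u\|^2+\gamma_m\|u\|_{\Hh_K}^2\le\rho^2\coloneqq\|\eta_m\|^2+C_0^2\gamma_m .
\end{equation}
Since $\E\xi_1^2\le M$, we have $\E\rho^2\le M/m+C_0^2\gamma_m$.

Cover $\Xx$ by $J\le Ch^{-d}$ balls of radius $h$ with centers in $\Xx$. Let $\Omega$ be the event that each of them contains $x_i$ for at least $m\ell/4$ indices $i\le m$. On $\Omega$ the empirical marginal $\lambda$ satisfies $\ell_\lambda(2h)\ge\ell/4$. So Lemma \ref{lem:stab} and \eqref{eq:energy} give
\[
\|u\|_{C^k}^2\le C\rho^2\big(h^{-d-2}\ell^{-2}+h^{2N}/\gamma_m\big)\qquad\text{on }\Omega .
\]
On the complement we use $\|u\|_{C^k}^2\le C\|u\|^2_{\Hh_K}\le C\rho^2/\gamma_m$. By Chernoff's bound, a binomial variable with mean $s$ is at most $s/2$ with probability at most $e^{-s/8}$. Applied to the $m-1\ge m/2$ items other than the $i$-th, this gives $\Prob(\Omega^c\mid x_i,y_i)\le Je^{-m\ell/16}$. The event $\Omega$ depends only on $x_1,\dots,x_m$, and given these points the $\xi_i$ are independent and centered. Hence
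\[
\E(\rho^21_{\Omega^c})\le\frac1{m^2}\sum_{i\le m}\E(\xi_i^21_{\Omega^c})+C_0^2\gamma_m\Prob(\Omega^c)\le\Big(\frac Mm+C_0^2\gamma_m\Big)Je^{-m\ell/16}.
\]
This proves \eqref{eq:sample}.

1) Condition (U2) implies $\inf_{\mu\in\Pp_0}\ell_{\mu_\Xx}(h)>0$ for each $h>0$. Otherwise, by compactness, there would be marginals $\lambda_j$ converging weakly to some $\lambda$, and points $z_j\to z$ in $\Xx$, with $\lambda_j(\B(z_j,h))\to0$. The open ball of radius $h/2$ about $z$ would then be $\lambda$-null, contrary to (U2). For fixed $h$, \eqref{eq:sample} therefore gives
\[
\limsup_{m\to\infty}\sup_{\mu\in\Pp_0}\E\|u\|_{C^k}^2\le C\Big(\frac M{\inf_m m\gamma_m}+C_0^2\Big)h^{2N}.
\]
Now let $h\to0$.

2) We may assume $\delta<1$. Take $h=m^{-\beta}$ with $\beta=\delta/(d+2+2D)$, and take $N\ge a/(2\beta)$. Then $m\ell\ge c_0\sqrt m$ for large $m$, and the last factor in \eqref{eq:sample} is $O(m^\delta)$.
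\end{proof}

\begin{remark}[Optimality of the exponent]\label{rem:minimax}
No estimator has mean square error $o(1/m)$ uniformly under (U1) and (U3). This follows from Le Cam's two-point method. Let $g(y)=y$ and $M\ge2$. Fix $\mu_\Xx$ and $v\ne0$ with $\|v\|_{\Hh_K}\le C_0$ and $\|v\|_\infty\le1/2$. Let $y$ given $x$ be normal with mean $\pm v(x)/\sqrt m$ and variance $1$. The two laws of $S_m$ have Kullback--Leibler divergence at most $1/2$, so $d_{TV}\le1/2$ by Pinsker's inequality. Under one of them, any given estimator has sup norm error at least $\|v\|_\infty/\sqrt m$ with probability at least $1/4$.
\end{remark}

\begin{remark}[Comparison with other methods]\label{rem:other}
Criteria of the form \eqref{eq:estimator} also occur in the theory of conditional moment restrictions. See \cite{DL2004} for parametric models with orthant indicators, and \cite{Mastouri2021,OR2025,ZISM} for kernel versions. The closest result that we know is \cite[Theorem 3.1]{BLL2024}, for a spline estimator in one variable. It gives uniform consistency in probability if $\gamma_m\to0$ and $m\gamma_m\to\infty$. Under a source condition it gives an error bound whose best order is $m^{-1/3}$. These works allow instrumental variables, which we do not treat. Theorem \ref{thm:rate} gives the order $m^{-1/2+o(1)}$ for smooth kernels without a source condition, whereas \cite[Theorem 3.10]{Le2026} assumes \eqref{eq:old} and gives no rate. For kernel least squares, which is a different estimator, rates in strong norms are known \cite{FS2020}. Lemma \ref{lem:stab} is modeled on the sampling inequalities of scattered data approximation \cite{WR2005}.
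\end{remark}

The counterexample in Step 4 has an atomic marginal and unbounded labels. Our last theorem shows that the critical exponent in $\Hh_K$ is the same for regular distributions, such as a uniform marginal with Gaussian or bounded noise.

\begin{theorem}\label{thm:fixed}
Let $\dim\Hh_K=\infty$, let $\mu\in\Pp_K^4$, and assume (U3) for $\Pp_0=\{\mu\}$. Put $V(\gamma)\coloneqq\E\|G_\gamma(A)Z_1\|_{\Hh_K}^2$.

1) Suppose that $\gamma_m\to0$ and $\gamma_m\ge m^{-3/2}$. Then $\|f_{S_m}-r_g^\mu\|_{\Hh_K}\to0$ in probability if and only if $V(\gamma_m)/m\to0$.

2) Suppose that $\E(\xi_1^2\mid x_1)\ge\sigma_0^2>0$ almost surely, and let $\gamma_m=m^{-a}$ with $a>0$. Then $\|f_{S_m}-r_g^\mu\|_{\Hh_K}\to0$ in probability if and only if $a\le1$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\mu$. Given $\delta>0$, apply Lemma \ref{lem:stab} with $k=0$, $h=\gamma^\beta$, $\beta=\delta/(1+d/2+D)$ and $N\ge1/(2\beta)$. For all small $\gamma$ we obtain
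\begin{equation}\label{eq:almost}
\|u\|_\infty\le C_\delta\gamma^{-\delta}\big(\|Au\|+\sqrt\gamma\,\|u\|_{\Hh_K}\big),\qquad u\in\Hh_K .
\end{equation}

1) Taking $u=W_\gamma v$ in \eqref{eq:almost} shows that $\|W_\gamma K_x\|\le2C_\delta\gamma^{-\delta}$. The Hilbert--Schmidt representation in Step 2 above then gives $\E\|(A_{S_m}-A)W_\gamma\|_\op^2\le4C_\delta^2\gamma^{-2\delta}/m$. With $\delta=1/8$, Lemma \ref{lem:perturb} and the Cauchy--Schwarz inequality yield
\[
\E\big\|\big(G_{\gamma_m}(A_{S_m})-G_{\gamma_m}(A)\big)\eta_m\big\|\le Cm^{-1}\gamma_m^{-5/8}\le Cm^{-1/16}.
\]
In view of \eqref{eq:bias}, consistency is equivalent to the convergence of $\zeta_m\coloneqq\|G_{\gamma_m}(A)\eta_m\|^2$ to $0$ in probability. Its mean is $v_m\coloneqq V(\gamma_m)/m$, so $v_m\to0$ is sufficient. Expanding the fourth power of the norm of a sum of independent centered vectors, we find
\[
\E\zeta_m^2\le3v_m^2+\frac{\E\|G_{\gamma_m}(A)Z_1\|^4}{m^3}\le3v_m^2+\frac{\E\xi_1^4}{16m^3\gamma_m^2}\le3v_m^2+C .
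\]
By the Paley--Zygmund inequality, $\Prob\{\zeta_m\ge v_m/2\}\ge v_m^2/(12v_m^2+4C)$. Hence $v_m\to0$ is also necessary.

2) For $a\le1$ we apply Theorem \ref{thm:main}. Let $1<a\le3/2$. The operator $A$ is compact and injective on an infinite-dimensional space. So there are unit vectors $e_j,e_j'$ and positive numbers $s_j\to0$ with $Ae_j=s_je_j'$ and $A^*e_j'=s_je_j$. By \eqref{eq:almost} with $\gamma=s_j^2$, for large $j$,
\[
s_j=\int e_j(x)\langle\phi_x,e_j'\rangle\,d\mu_\Xx(x)\le2C_\delta s_j^{1-2\delta}\Big(\int\langle\phi_x,e_j'\rangle^2\,d\mu_\Xx(x)\Big)^{1/2}.
\]
Consequently
\[
V(s_j^2)\ge\frac{\E\langle Z_1,e_j'\rangle^2}{4s_j^2}\ge\frac{\sigma_0^2}{16C_\delta^2}\,s_j^{4\delta-2}.
\]
Choose $\delta<(1-1/a)/2$ and $m_j=\lceil s_j^{-2/a}\rceil$. Then $\gamma_{m_j}\le s_j^2$. As $V$ is nonincreasing, $V(\gamma_{m_j})/m_j\to\infty$, and consistency fails by 1).

For $a>3/2$, the norm $\|G_{\gamma_m}(A_{S_m})\eta_m\|$ is at least its value for $a=3/2$. So it does not tend to $0$ in probability, and \eqref{eq:bias} completes the proof.
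\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:stab}}\label{sec:stab}

We use three standard facts about a compact smooth submanifold $\Xx\subset\R^d$ and a smooth kernel $K$. First, $\|u\|_{C^n}\le C_n\|u\|_{\Hh_K}$ for every $n$; see \cite[proof of Theorem D]{CS2002} and \cite[(3.2)]{Le2026}. Second, $|u(x)-u(x')|\le C\|u\|_{C^1}|x-x'|$ for $x,x'\in\Xx$. Third, the interpolation inequality
\[
\|u\|_{C^k}\le C\|u\|_\infty^{1-k/n}\|u\|_{C^n}^{k/n},\qquad1\le k\le n,
\]
holds \cite[Part II, Theorem 2.2.1]{Hamilton1982}. The case with boundary reduces to the closed case by extension to the double of $\Xx$.

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We may assume $k\ge1$. With $n=k(N+1)$, the first and third facts give
\[
\|u\|_{C^k}\le C\|u\|_\infty^{N/(N+1)}\|u\|_{\Hh_K}^{1/(N+1)}.
\]
By Young's inequality, for every $t>0$,
\begin{equation}\label{eq:young}
\|u\|_{C^k}\le t^{-1}\|u\|_\infty+Ct^N\|u\|_{\Hh_K}.
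\end{equation}
By \eqref{eq:local} and the second fact, there is $C_1=C_1(\Xx)$ such that
\[
\|u\|_\infty\le\frac{Ch^{-d/2}}{\ell_\lambda(h)}\|A_\lambda u\|+C_1h\|u\|_{C^1}.
\]
We estimate the last term by \eqref{eq:young} with $k=1$ and $t=2C_1h$, and absorb the resulting term $\frac12\|u\|_\infty$ into the left-hand side. This gives
\[
\|u\|_\infty\le C\Big(\frac{h^{-d/2}}{\ell_\lambda(h)}\|A_\lambda u\|+h^{N+1}\|u\|_{\Hh_K}\Big).
\]
Substituting this bound into \eqref{eq:young} with $t=h$ proves the lemma.
\end{proof}

\end{document}
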